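# The Limits of Pin Reduction by Replication in Partitioned Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— The pin count of a k-partitioned logic network is the number of input pins plus the number of cut nets. The min-cut replication method of Hwang and El Gamal minimizes the first term, and so comes within a factor $2-2/k$ of the fewest pins attainable by replication. This paper determines how far that factor can be improved when components have no size constraints and designated vertices cannot be replicated. A polynomial time algorithm with ratio $2-(2-o(1))(\ln k)/k$ is derived by rounding a linear program. Assuming the Unique Games Conjecture, it is shown that for every fixed $k\ge4$ it is $\mathcal{NP}$-hard to achieve any ratio below $2r/(r+H_r)=2-(4+o(1))(\ln k)/k$, where $r=\lfloor k/2\rfloor$ and $H_r$ is the $r$th harmonic number. The lower bound holds even for acyclic networks of two-input gates. Under this conjecture and $\mathcal P\ne\mathcal{NP}$, the approximation threshold is therefore $2-\Theta((\log k)/k)$.**

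## I. Introduction

A design that is spread over several chips often runs out of pins before it runs out of gates. Replication trades the second resource for the first, since a chip that recomputes a signal does not have to receive it. Hwang and El Gamal [1] showed that, for a given partition into $k$ components, the number of nets entering each component can be minimized by a maximum flow computation, and that the $k$ computations do not interact.

A cut net, however, also occupies a pin on the chip that drives it. This output pin is shared by all receivers, so components can save pins by agreeing on which nets to receive. Hwang and El Gamal identify the total number of pins as the objective in multiple-FPGA partitioning, and they minimize the number of input pins as a substitute [1, Sec. V]. The substitution can lose a factor of $2-2/k$, and never more. We ask how much of that loss a polynomial time algorithm can recover.

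Later flow-based work refined the method. Yang and Wong [2] gave an exact flow model for multi-terminal nets and found min-cut replication sets of minimum area. Liu *et al.* [3] and Mak and Wong [4] optimized a bipartition together with its replication. The known hardness results, in [1, Sec. VI] and more recently in Papp *et al.* [5], depend on component size constraints. For the total pin count without such constraints, we know of no earlier guarantee below $2-2/k$ and no earlier inapproximability bound.

We show that the factor $2-2/k$ can be beaten for large $k$, but only slightly. Let $\rho_k^*$ be the infimum of the ratios achievable in polynomial time for $k$ components. We prove that, as $k\to\infty$,

$$2-(4+o(1))\frac{\ln k}{k}\;\le\;\rho_k^*\;\le\;2-(2-o(1))\frac{\ln k}{k}.\tag{1}$$

The upper bound is unconditional. The lower bound assumes $\mathcal P\neq\mathcal{NP}$ and Khot's Unique Games Conjecture [6]. A proof of the conjecture was recently announced [7], but we retain it as an explicit hypothesis. Under these assumptions, no ratio $2-\epsilon$ with fixed $\epsilon>0$ is achievable for all $k$, although each of the two terms of the pin count can be minimized exactly. The logarithm in (1) distinguishes replication from hypergraph multiway cut, whose threshold under the same assumptions is exactly $2-2/k$ [8].

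Several of our tools are borrowed. The linear program is in the style of the geometric relaxation of multiway cut [9]. The conversion of integrality gaps into Unique Games hardness is due to Manokaran *et al.* [10] and Ene *et al.* [8]. We carry it out directly, using long codes with cyclic shifts as in [11] and Friedgut's theorem as in Chawla *et al.* [12]. Cycles are removed by the time expansion of Ford and Fulkerson [13]. The new ingredients are the rounding rule and the grid that limits it.

Section II gives definitions and quoted results. Section III states the problem and analyzes the flow method. Section IV proves the upper bound. Section V constructs the grid, and Section VI derives the lower bound from it. Section VII lists open problems.

## II. Preliminaries

We write $\mathbf 1_T$ for the indicator vector of a set $T$, $\mathbf 1_j$ for $\mathbf 1_{\{j\}}$, and $\mathbf 1$ for the all-ones vector. Vectors are ordered coordinatewise. A subset $U$ of an ordered set is an **up-set** if $p\in U$ and $p\le q$ imply $q\in U$.

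### A. Replication

*Definition 2.1:* A **network** $G$ consists of a vertex set $V$, a multiset $E$ of nets, a partition of $V$ into **components** $V_1,\dots,V_k$, and a set $F\subseteq V$ of **fixed** vertices. A **net** $e=(u,S)$ has a driver $u$ and a nonempty set $S\subseteq V-\{u\}$ of sinks. We write $u\to v$ for the net $(u,\{v\})$.

The fixed vertices play the role of the primary inputs that cannot be replicated in [1].

*Definition 2.2:* A **replication** is a tuple $X=(X_1,\dots,X_k)$ with $V_j\subseteq X_j\subseteq V$ and $X_j\cap F\subseteq V_j$. A net $e=(u,S)$ **enters** component $j$ if $u\notin X_j$ and $S\cap X_j\neq\emptyset$. We let $d_X(e)$ be the number of components that $e$ enters, and call $e$ **cut** if $d_X(e)>0$.

Thus $X_j$ is component $j$ together with its clones. As in [1], a clone drives only sinks in its own component.

*Definition 2.3:* Let $f(0)=0$ and $f(d)=d+1$ for $d\ge1$. The **pin count** of $X$ is

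$$\mathrm{pins}(X)=\sum_{e\in E}f(d_X(e)).$$

Its minimum over all replications is denoted by $\mathrm{OPT}(G)$.

The pin count is the number of input pins, $\sum_e d_X(e)$, plus the number of cut nets. The function $f$ is nondecreasing and subadditive. When nets are given weights, each term is multiplied by the weight of its net.

*Definition 2.4:* For a family $U=(U_j)$ of up-sets and points $p\le q$, let

$$c_U(p,q)=f\big(|\{j: p\notin U_j,\ q\in U_j\}|\big).$$

### B. Unique Games and Juntas

*Definition 2.5:* A **unique game** with $n$ labels is a bipartite multigraph in which each edge $(v,w)$ carries a permutation $\pi$ of $\{1,\dots,n\}$. A labeling $\ell$ of the vertices satisfies the edge if $\pi(\ell(v))=\ell(w)$. The **value** of the game is the largest fraction of edges satisfied by a labeling.

**Unique Games Conjecture (UGC) [6]:** For every $\eta>0$ there is an $n$ for which it is $\mathcal{NP}$-hard to distinguish games with $n$ labels and value at least $1-\eta$ from those of value at most $\eta$.

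The **total influence** of a Boolean function is the expected number of input bits whose individual flip changes its value at a uniformly random input. We use the following theorem of Friedgut [14].

*Theorem 2.1:* For all $K,\zeta>0$ there is a $J$ such that every Boolean function of total influence at most $K$ agrees, on all but a $\zeta$ fraction of inputs, with a Boolean function of at most $J$ of its input bits.

## III. The Min-Pin Replication Problem

The problem we study is the following.

**Min-Pin Replication Problem (MPRP):** Given a network $G$, find a replication $X$ that minimizes $\mathrm{pins}(X)$.

The number of input pins is minimized by $k$ maximum flow computations [1], [2]. This has the following consequence for the MPRP.

*Proposition 3.1:* A replication with the fewest input pins has pin count at most $(2-2/k)\mathrm{OPT}(G)$. The factor cannot be lowered.

*Proof:* A net never enters the component of its driver, so $d=d_X(e)\le k-1$ and $\frac{k}{k-1}d\le f(d)\le 2d$. Summing over nets gives the bound.

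For tightness, let $V_k=\{s,v\}$, $F=\{s\}$, and $V_j=\{t_j\}$ for $j<k$. Take $m+1$ nets $s\to v$, and $m$ nets $v\to t_j$ for each $j$. Minimizing input pins forbids replicating $v$ and yields $2m(k-1)$ pins. Replicating $v$ everywhere yields $(m+1)k$ pins. Let $m\to\infty$. □

For contrast, we record that the other term of the pin count is also easy.

*Proposition 3.2:* The number of cut nets can be minimized by $k$ maximum flow computations.

*Proof:* Call a directed path *escaping* if it starts at a fixed vertex and stops at its first vertex in another component. An escaping path that stops in $V_j$ starts outside $X_j$, so it contains a cut net. Conversely, suppose a set $C$ of nets meets every escaping path. Let $X_j$ consist of the vertices that reach $V_j$ without using $C$. This is a replication whose cut nets lie in $C$.

An escaping path from $V_i$ uses only nets driven from $V_i$. A smallest $C$ is therefore the union of $k$ independent minimum cuts, with each net modeled by one edge of unit capacity. □

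The difficulty of the MPRP thus lies in minimizing the two terms together.

## IV. The Threshold Replication Algorithm

In this section $k\ge150$, and we set

$$\varepsilon=\frac1{\lceil\ln k\rceil},\qquad a=\frac1\varepsilon-2,\qquad \kappa=\frac{1-5\varepsilon}{k+1},\qquad \rho=2(\varepsilon^2k)^{-\kappa}.$$

Then $\varepsilon\le1/6$, $a\ge4$, and $0<\kappa<1/k$.

*Theorem 4.1:* For $k\ge150$, a replication with at most $\rho\cdot\mathrm{OPT}(G)$ pins can be found in deterministic polynomial time. Moreover,

$$\rho=2-\frac{2\ln k-O(\ln\ln k)}{k}.$$

The algorithm assigns points $p(v),q(e)\in[0,1]^k$ to the vertices and nets by solving the linear program

$$\text{minimize}\sum_{e=(u,S)}\big(\|q(e)-p(u)\|_1+\|q(e)-p(u)\|_\infty\big).\tag{2}$$

The constraints are:

- $q(e)\ge p(v)$ for every vertex $v$ of $e$, including its driver;
- $p_j(v)=1$ for $v\in V_j$;
- $p(v)=\mathbf 1_j$ for $v\in F\cap V_j$.

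A replication gives a feasible solution of cost $\mathrm{pins}(X)$, in which $p(v)$ indicates the sets $X_j$ containing $v$. Hence the optimum of (2) is at most $\mathrm{OPT}(G)$.

We round with a threshold that depends on roughly how many components want a vertex.

*Definition 4.1:* Let $g(x)=\min\{1,x/\varepsilon\}$. The **mass** of a point $p$ is $m(p)=\sum_i g(p_i)$.

*Definition 4.2:* Choose $\xi,s_1,s_2$ independently, with $\xi$ uniform on $(0,1]$ and

$$\Pr[s_1>x]=a/x,\qquad \Pr[s_2>x]=(a/x)^\kappa\qquad(x\ge a).$$

The **threshold** at mass $m$ is $\tau(m)=\xi/\varepsilon$ if $\xi\le\varepsilon$ and $m<s_1$, and is $\tau(m)=\xi$ otherwise. Let

$$U_j=\{p\in[0,1]^k: p_j\ge\tau(m(p))\ \text{ or }\ m(p)\ge s_2\}.$$

Since $\tau$ is nonincreasing, each $U_j$ is a closed up-set. When the mass reaches $s_2$, all remaining components take a net together and share its output pin. The raised threshold at small masses pays for this step.

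*Lemma 4.1:* For all $p\le q$ in $[0,1]^k$,

$$\mathbb E\,c_U(p,q)\le\rho\,(\|q-p\|_1+\|q-p\|_\infty).$$

*Proof:* Put $y=q-p$, $D=\|y\|_1$, and $\Delta=\|y\|_\infty$. Follow the point $x=p+zy$ as $z$ goes from 0 to 1. Its mass $m$ is continuous, nondecreasing, and piecewise linear in $z$, with derivative $m'=\sum_i g'(x_i)y_i$ almost everywhere. Define

$$\hat m=\max\{m,a\},\qquad \mu=\Pr[s_2>m]=(a/\hat m)^\kappa,\qquad \alpha=\Pr[\xi\le\varepsilon,\ s_1>m]=\varepsilon a/\hat m .$$

The point can enter a set $U_j$ in three ways. By subadditivity of $f$, we may charge the events separately. For each kind we compute the expected charge per unit of $z$.

1) *A coordinate $x_j$ reaches the current threshold while $m<s_2$.* We charge 2. Conditioned on the event that defines $\alpha$, the variable $\xi$ has density $g'$ and the threshold is uniform on $(0,1]$. So $\tau(m)$ has density $1+\alpha-\alpha g'$, and the rate is
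$$2\mu\sum_j y_j\big(1+\alpha-\alpha g'(x_j)\big)=2\mu\big((1+\alpha)D-\alpha m'\big).$$

2) *The mass reaches $s_1$ while $\xi\le\varepsilon$ and $m<s_2$.* This requires $m\ge a$, and then occurs at rate $\mu\varepsilon am'/m^2=\mu\alpha m'/m$. We charge $1+|\{j:x_j\ge\xi\}|$, whose expectation given $\xi\le\varepsilon$ is $1+m$. The rate of charge is at most $\mu\alpha m'(1+1/a)$.

3) *The mass reaches $s_2$.* This occurs at rate at most $\kappa\mu m'/\hat m$. We charge $k+1$, so the rate of charge is at most $(1-5\varepsilon)\mu m'/\hat m$.

We have $\alpha=(1-2\varepsilon)/\hat m$ and $\alpha(1-1/a)=(1-3\varepsilon)/\hat m$. The three rates therefore sum to at most

$$\mu\left[2D+\frac{(2-4\varepsilon)D-2\varepsilon m'}{\hat m}\right].\tag{3}$$

At most $m$ coordinates of $x$ are $\ge\varepsilon$, and the other coordinates contribute $\varepsilon m'$ to $D$. Hence $\varepsilon m'\ge D-\hat m\Delta$. Since $m'\ge0$, it follows that $2\varepsilon m'\ge(2-2\varepsilon)(D-\hat m\Delta)$. Thus (3) is at most

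$$2\mu(1-\varepsilon/\hat m)\,D+(2-2\varepsilon)\,\Delta .$$

It remains to bound both coefficients by $\rho$. The inequality $w\ge\ln w$, with $w=\varepsilon/(\kappa\hat m)$, gives

$$\mu\Big(1-\frac\varepsilon{\hat m}\Big)\le\exp\Big(-\kappa\ln\frac{\hat m}a-\frac\varepsilon{\hat m}\Big)\le\Big(\frac{\varepsilon}{\kappa a}\Big)^{-\kappa}\le(\varepsilon^2k)^{-\kappa}=\frac\rho2 .$$

Also $\rho/2\ge1-(\ln k)/k\ge1-\varepsilon$. Integrating over $z$ proves the lemma. □

*Proof (of Theorem 4.1):* Solve (2) and let $X_j=\{v:p(v)\in U_j\}$. The threshold lies in $(0,1]$, so $V_j\subseteq X_j$. A fixed vertex outside $V_j$ has $p_j(v)=0$ and mass $1<s_2$, so it is not in $X_j$. Hence $X$ is a replication.

If $e=(u,S)$ enters $j$, then $p(u)\notin U_j$ and $q(e)\in U_j$. Thus $f(d_X(e))\le c_U(p(u),q(e))$, and Lemma 4.1 gives $\mathbb E\,\mathrm{pins}(X)\le\rho\cdot\mathrm{OPT}(G)$.

The outcome depends only on the position of $\xi$ among the numbers $\varepsilon$, $p_j(v)$, $\varepsilon p_j(v)$, and on the positions of $s_1,s_2$ among the masses $m(p(v))$. We can therefore list the polynomially many outcomes and return the best. The estimate for $\rho$ follows from $\kappa\ln(\varepsilon^2k)=(\ln k-O(\ln\ln k))/k$. □

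We have not tuned the constants. The bound $\rho$ falls below $2-2/k$ only when $k$ exceeds about 1100.

## V. A Grid That Prevents Sharing

We now construct the configuration behind the lower bound. Fix $k\ge4$ and a positive integer $R$, and let

$$h=k-1,\qquad r=\lfloor k/2\rfloor,\qquad L=4^R,\qquad P=\{0,1,\dots,L\}^h .$$

For $T\subseteq\{1,\dots,h\}$, let $Q_T$ be the set of points $p\in P$ with $p_i<L$ for $i\in T$ and $p_i=0$ for $i\notin T$.

*Definition 5.1:* A family $U=(U_1,\dots,U_h)$ of up-sets of $P$ is **admissible** if $0\notin U_j$ and $L\mathbf 1_j\in U_j$ for all $j$. Its **cost** is

$$\Phi(U)=\sum_{t=1}^r\frac Lt\;\mathbb E\;c_U(p,\,p+\mathbf 1_T),\tag{4}$$

where, in the $t$th term, $T$ is a uniformly random set of size $t$ and $p$ is uniform in $Q_T$.

If the $t$ components in $T$ always shared their nets, the $t$th term would be $(t+1)/t$ and the total would be $r+H_r$. The next theorem says that no admissible family gains appreciably from sharing.

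*Theorem 5.1:* Every admissible family satisfies $\Phi(U)\ge2r-k^3/R$.

The proof has two parts. Inside the cube $Q_T$, a component $j\in T$ pays about two pins for each line in direction $j$ whose bottom point is outside $U_j$. It can avoid this only by including bottom points in $U_j$, and then it pays in the smaller cubes, where $j\notin T$.

We begin with the first part. The averaging over scales below is in the spirit of coarse differentiation [15].

*Lemma 5.1:* Let $U_1,\dots,U_t$ be up-sets of $\mathbb Z^t$ with $\{p:p_j\ge L\}\subseteq U_j\subseteq\{p:p_j\ge1\}$. Let $Q=\{0,\dots,L-1\}^t$ and $B_j=\{p\in Q:p\notin U_j,\ p+\mathbf 1\in U_j\}$. Then

$$|B_j|\ge L^{t-1}\qquad\text{and}\qquad\Big|\bigcup_jB_j\Big|\ge\Big(t-\frac{3t^3}R\Big)L^{t-1}.$$

*Proof:* Each line through $Q$ in direction $j$ contains a point $p\in Q$ with $p\notin U_j$ and $p+\mathbf 1_j\in U_j$. This point is in $B_j$, which proves the first bound.

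For the second, put $b_j=\mathbf 1_{\{1,\dots,j\}}$ and $b_0=0$. For $W\in\{2,4,\dots,2^R\}$, let

$$Z_j=\{x\in\mathbb Z^t:\ x+Wb_{j-1}\notin U_j,\ \ x+Wb_j\in U_j,\ \ 0\le x_i<L-W\text{ for all }i\ne j\}.$$

Each choice of the coordinates $x_i$, $i\neq j$, allows exactly $W$ values of $x_j$. Hence $|Z_j|=W(L-W)^{t-1}$.

If $x\in Z_j$, then $x\notin U_j$ and $x+W\mathbf 1\in U_j$. So for some $0\le z<W$, the point $x+z\mathbf 1$ is outside $U_j$ and $x+(z+1)\mathbf 1$ is inside. The $j$th coordinate of $x+z\mathbf 1$ lies in $[0,L-1]$ by the hypothesis on $U_j$, and the others do by the definition of $Z_j$. Thus $x+z\mathbf 1\in B_j$, and

$$\Big|\bigcup_jZ_j\Big|\le W\,\Big|\bigcup_jB_j\Big|.\tag{5}$$

We next bound the overlaps. Call a set $y+\mathbb Z\mathbf 1$ a *diagonal*. At most $tL^{t-1}$ diagonals meet $Q$, since the lowest point of a diagonal in $Q$ has a zero coordinate. For $i<j$, let $n_{ij}(\lambda)$ be the number of points of $U_i-U_j$ on the diagonal $\lambda$.

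Suppose $x\in Z_i\cap Z_j$, and put $y=x+Wb_i\in Q$. Then $y\in U_i$. Also $y\notin U_j$, because $y\le x+Wb_{j-1}$. Furthermore, $y-W\mathbf 1\le x$ is outside $U_i$, and $y+W\mathbf 1\ge x+W\mathbf 1$ is inside $U_j$. So $y$ is a point of $U_i-U_j$ on a diagonal with $n_{ij}<2W$. It follows that

$$|Z_i\cap Z_j|\le\sum_{\lambda\text{ meeting }Q} n_{ij}(\lambda)\,[\,n_{ij}(\lambda)<2W\,],$$

where the bracket is the indicator of its condition. Combining this with (5) and inclusion–exclusion gives

$$\Big|\bigcup_jB_j\Big|\ge t(L-2^R)^{t-1}-\sum_{i<j}\sum_{\lambda}\frac{n_{ij}(\lambda)}W\,[\,n_{ij}(\lambda)<2W\,].$$

For any $n$, the sum of $n/W$ over the powers of two $W>n/2$ is at most 4. Averaging over the $R$ values of $W$ therefore gives

$$L^{1-t}\Big|\bigcup_jB_j\Big|\ge t-t^22^{-R}-\frac{t^2}2\cdot t\cdot\frac4R\ge t-\frac{3t^3}R .\qquad\square$$

Now fix an admissible family $U$ and a set $T$ of size $t\ge1$. For $1\le j\le h$, put $B_j=\{p\in Q_T:p\notin U_j,\ p+\mathbf 1_T\in U_j\}$. Let $u_j(T)$ be the fraction of $Q_T$ that lies in $U_j$, and write $T-i$ for $T-\{i\}$.

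*Lemma 5.2:* The components in $T$ satisfy

$$L^{1-t}\Big(\sum_{j\in T}|B_j|+\Big|\bigcup_{j\in T}B_j\Big|\Big)\ge2\sum_{j\in T}\big(1-u_j(T-j)\big)-\frac{3t^3}R .$$

*Proof:* For $p\in\mathbb Z^T$, obtain $\bar p\in P$ by moving each coordinate to the nearest point of $[0,L]$ and setting the coordinates outside $T$ to zero. For $j\in T$, let $\tilde U_j=\{p\in\mathbb Z^T:p_j\ge1,\ \bar p\in U_j\}$.

These sets satisfy the hypothesis of Lemma 5.1. The sets $\tilde B_j$ of that lemma obey $\tilde B_j\subseteq B_j\cup(U_j\cap Q_{T-j})$, and $|U_j\cap Q_{T-j}|=u_j(T-j)L^{t-1}$. Subtract these points from both bounds of Lemma 5.1 and add the results. □

*Lemma 5.3:* Each $j\notin T$ satisfies

$$L^{1-t}|B_j|\ge\sum_{i\in T}\big(u_j(T)-u_j(T-i)\big)-\frac{t^2}L .$$

*Proof:* Let $Q'=Q_T+\mathbf 1_T$. Since $U_j$ is an up-set,

$$|B_j|=|U_j\cap Q'|-|U_j\cap Q_T|=|U_j\cap(Q'-Q_T)|-|U_j\cap(Q_T-Q')| .$$

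The set $Q_T-Q'$ is the union of the faces $Q_{T-i}$, $i\in T$. So the last term is at most $\sum_iu_j(T-i)L^{t-1}$.

The set $Q'-Q_T$ is the union of the $t$ faces of $Q'$ on which one coordinate equals $L$. Any two of them share $L^{t-2}$ points. A uniform point of $Q_T$ can be raised to a uniform point of any one of these faces, so $U_j$ has density at least $u_j(T)$ on each. Hence $|U_j\cap(Q'-Q_T)|\ge t\,u_j(T)L^{t-1}-t^2L^{t-2}$. □

*Proof (of Theorem 5.1):* For $0\le t\le r$, let $u_t$ be the average of $u_j(T)$ over all pairs with $|T|=t$ and $j\notin T$. Such pairs exist because $r<h$. We have $u_0=0$, since $0\notin U_j$. The differences $\delta_t=u_t-u_{t-1}$ are nonnegative, since $u_j(T)\ge u_j(T-i)$ for an up-set.

By the definition of $f$,

$$\sum_{p\in Q_T}c_U(p,p+\mathbf 1_T)\ge\sum_{j=1}^h|B_j|+\Big|\bigcup_{j\in T}B_j\Big| .$$

Apply Lemmas 5.2 and 5.3, average over $T$, and divide by $t$. The $t$th term of (4) is then at least

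$$2(1-u_{t-1})+(h-t)\delta_t-\frac{3t^2}R-\frac{ht}L .$$

The error terms sum to at most $k^3/R$. Since $\sum_{t=1}^ru_{t-1}=\sum_{t=1}^r(r-t)\delta_t$, we obtain

$$\Phi(U)\ge2r+\sum_{t=1}^r(h+t-2r)\,\delta_t-\frac{k^3}R .$$

Each coefficient $h+t-2r$ is at least $k-2r\ge0$, and the theorem follows. □

## VI. Min-Pin Replication Is Hard to Approximate

Call a network **combinational** if it is acyclic, each vertex drives at most one net and is a sink of at most two, and the fixed vertices are exactly those with no inputs.

*Theorem 6.1:* Assume the UGC. Fix $k\ge4$ and let $r=\lfloor k/2\rfloor$. It is $\mathcal{NP}$-hard to approximate the MPRP on combinational networks with $k$ components within any constant factor smaller than

$$\frac{2r}{r+H_r}.$$

We connect many copies of the grid in a ring-like pattern supplied by a unique game. If the game is nearly satisfiable, the copies can use staggered thresholds and share their output pins. Otherwise most consecutive copies must use the same family of up-sets, and Theorem 5.1 applies.

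### A. Cyclic Labelings

*Definition 6.1:* A **shift system** consists of a finite set $\Omega$, a probability distribution $\nu$ on $\Omega$, a permutation $x\mapsto x^+$ of $\Omega$, and an undirected graph $\Lambda$ on $\Omega$ with nonnegative edge weights. For a function $\chi$ on $\Omega$, we let $\mathrm{cut}(\chi)$ be the total weight of the edges $xy$ with $\chi(x)\ne\chi(y)$.

*Lemma 6.1:* Assume the UGC. Fix $L=2^b\ge2$, an integer $M\ge1$, and a rational $\delta>0$. It is $\mathcal{NP}$-hard to distinguish the following two kinds of shift system, even when all probabilities and weights are rationals of polynomial magnitude with a polynomially bounded common denominator.

- **(Y)** Some $\sigma:\Omega\to\mathbb Z_L$ is uniformly distributed under $\nu$, satisfies $\sigma(x^+)=\sigma(x)+1$ for all $x$, and has $\mathrm{cut}(\sigma)\le\delta$.
- **(N)** Every $\chi:\Omega\to\{1,\dots,M\}$ with $\mathrm{cut}(\chi)\le1/\delta$ has $\Pr_{x\sim\nu}[\chi(x)\ne\chi(x^+)]\le\delta$.

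*Proof:* Put $\zeta=\delta/(16M)$ and $K=2b/\delta^2$. Take $J\ge1$ from Theorem 2.1 for influence $K/\zeta$ and error $\zeta$. Start from a unique game with $n$ labels and parameter $\eta=\min\{\zeta/J^2,\ \delta^2\zeta/2\}$.

Let $\Omega$ consist of the pairs $(v,y)$, where $v$ is a vertex of the game and $y\in\mathbb Z_L^n$. Let $(v,y)^+=(v,y+\mathbf 1)$. Under $\nu$, the vertex $v$ is a random endpoint of a random edge, and $y$ is uniform. Regard $y$ as a string of $bn$ bits, and let $y^{(i)}$ be $y$ with bit $i$ flipped. Write $(y\circ\pi)_c=y_{\pi(c)}$. Give $\Lambda$ the edges and weights for which

$$\mathrm{cut}(\chi)=\frac\delta{2b}\sum_{i=1}^{bn}\Pr_{\nu}\big[\chi(v,y)\ne\chi(v,y^{(i)})\big]+\frac1{\delta\zeta}\Pr\big[\chi(v,y\circ\pi)\ne\chi(w,y)\big].$$

The last probability is over a random edge $(v,w)$, with permutation $\pi$, and a uniform $y$. The construction has polynomial size and weights of the stated form.

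If a labeling $\ell$ satisfies a $1-\eta$ fraction of the edges, take $\sigma(v,y)=y_{\ell(v)}$. Then $\mathrm{cut}(\sigma)\le\delta/2+\eta/(\delta\zeta)\le\delta$, so (Y) holds.

Now suppose the game has value at most $\eta$, and let $\mathrm{cut}(\chi)\le1/\delta$. Fix one of the $M$ values of $\chi$, and let $\varphi_v(y)$ indicate that $\chi(v,y)$ takes this value. The average total influence of $\varphi_v$ is at most $K$, and

$$\Pr[\varphi_v(y\circ\pi)\ne\varphi_w(y)]\le\zeta .$$

By Markov's inequality and Theorem 2.1, outside a set of vertices of probability at most $\zeta$, the function $\varphi_v$ is $\zeta$-close to a function $\psi_v$ that depends on a set $A_v$ of at most $J$ coordinates of $y$. For the exceptional vertices, take $\psi_v=0$ and $A_v=\emptyset$. The average distance from $\varphi_v$ to $\psi_v$ is at most $2\zeta$. Consequently,

$$\Pr[\psi_v(y\circ\pi)\ne\psi_w(y)]\le5\zeta .$$

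Label each $v$ by a random element of $A_v$, or arbitrarily if $A_v$ is empty. An edge with $\pi(A_v)\cap A_w\ne\emptyset$ is satisfied with probability at least $1/J^2$. Such edges thus form a fraction at most $J^2\eta\le\zeta$ of all edges.

On every other edge, the bits $\psi_v(y\circ\pi)$ and $\psi_w(y)$ are independent. The probability that they differ is then at least the distance of either function from the nearer constant. So $\psi_v$ is on average within $6\zeta$ of a constant, and $\varphi_v$ is on average within $8\zeta$ of a constant. Hence $\Pr[\varphi_v(y)\ne\varphi_v(y+\mathbf 1)]\le16\zeta$. Summing over the $M$ values gives (N). □

### B. The Reduction

*Definition 6.2:* A **terminal network** has only two-terminal nets and a single fixed vertex $s\in V_k$. Each other component is a single vertex, $V_j=\{t_j\}$, which is reachable from $s$ and drives no net.

No net can enter component $k$ of a terminal network, so we always take $X_k=V_k$.

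Let $h,r,R,L,P$ be as in Section V. Apply Lemma 6.1 with this $L$, with $M=2^{h|P|}$, and with $\delta=1/(2k|P|R)$.

*Definition 6.3:* Given a shift system, the weighted terminal network $G_0$ has $V_k=\{s\}\cup(P\times\Omega)$ and the following nets.

- **Rigid nets**, of weight $k$. For each $x\in\Omega$ these are $s\to(0,x)$, the nets $(L\mathbf 1_j,x)\to t_j$ for $j\le h$, and the nets $(q,x)\to(p,x)$ for all distinct $p\le q$ in $P$.
- **Diagonal nets.** For each $x\in\Omega$, each $T$ of size $t\in\{1,\dots,r\}$, and each $p\in Q_T$, there is a net $(p,x)\to(p+\mathbf 1_T,x^+)$ of weight
$$\nu(x)\cdot\frac Lt\cdot\binom ht^{-1}L^{-t}.$$
- **Linking nets.** For each edge $xy$ of $\Lambda$ and each $p\in P$, there are nets $(p,x)\to(p,y)$ and $(p,y)\to(p,x)$, each with the weight of the edge.

Each $t_j$ is reachable from $s$ through $L$ diagonal nets with $T=\{j\}$.

*Lemma 6.2:* In case (Y), $\mathrm{OPT}(G_0)\le r+H_r+1/R$. In case (N), $\mathrm{OPT}(G_0)\ge(1-\delta)(2r-k^3/R)$.

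*Proof:* In case (Y), regard $\sigma(x)$ as an integer in $[0,L-1]$, and let

$$X_j=\{t_j\}\cup\{(p,x):p_j>\sigma(x)\}\qquad(j\le h).$$

No rigid net is cut. The linking nets contribute at most $2k|P|\delta=1/R$.

Consider a diagonal net. If $\sigma(x)<L-1$, then $\sigma$ and all coordinates in $T$ increase by one along the net, while the other coordinates remain zero. So the net is not cut. If $\sigma(x)=L-1$, then its driver lies in none of $X_1,\dots,X_h$, and its sink lies in exactly those $X_j$ with $j\in T$. This case has probability $1/L$ under $\nu$. The diagonal nets therefore contribute

$$\sum_{t=1}^r\frac Lt\cdot\frac1L\,(t+1)=r+H_r .$$

In case (N), let $X$ be a replication. We may assume that $\mathrm{pins}(X)<2r\le k$, so no rigid net is cut. For each $x$, the sets $U_j^x=\{p:(p,x)\in X_j\}$ then form an admissible family $U^x$.

The function $\chi(x)=U^x$ takes at most $M$ values. If $xy$ is an edge of $\Lambda$ with $\chi(x)\ne\chi(y)$, then one of its linking nets is cut. Hence $\mathrm{cut}(\chi)\le k\le1/\delta$, and (N) gives $U^x=U^{x^+}$ with probability at least $1-\delta$. For every such $x$, the diagonal nets leaving $P\times\{x\}$ contribute exactly $\nu(x)\Phi(U^x)$. Theorem 5.1 completes the proof. □

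### C. Combinational Networks

It remains to remove the weights, cycles, and large fan-in of $G_0$.

*Lemma 6.3:* Let $G_1$ be an unweighted terminal network with $N$ vertices, and let $\Theta\ge N$ be an integer. In time polynomial in $\Theta$ and the size of $G_1$, one can construct a combinational network $G$ with $k$ components such that

$$(\Theta-kN)\,\mathrm{OPT}(G_1)\le\mathrm{OPT}(G)\le\Theta\cdot\mathrm{OPT}(G_1).$$

*Proof:* We first allow unbounded fan-in. We call the new vertices gates. Each gate drives one net, whose sinks are the gates that read it, or drives no net if it has no readers. Let $W=\Theta k|E(G_1)|+1$.

- For each vertex $v$ and each $0\le i\le\Theta$, create a *bundle* $[v,i]$ of $W$ gates.
- For each net $e=u\to v$ and each $1\le i\le\Theta$, create a gate $(e,i)$ that reads all of $[u,i-1]$.
- For $i\ge1$, each gate of $[v,i]$ reads all of $[v,i-1]$ and all gates $(e,i)$ for which $v$ is the sink of $e$.

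Component $j<k$ consists of $W$ further gates, each reading a different gate of $[t_j,\Theta]$. Everything else is in component $k$. The fixed set is $[s,0]$. The network is acyclic.

Given a replication $X$ of $G_1$, replicate into component $j<k$ all bundles of vertices in $X_j$, and all gates $(e,i)$ for which the driver of $e$ is in $X_j$. The net of $(e,i)$ then enters exactly the components that $e$ enters, and no other net is cut. This proves the upper bound, and shows that the new optimum is less than $W$.

Conversely, take an optimal replication $X'$ of the new network. The $W$ nets of a bundle cannot all enter one component. Hence, if every gate of a bundle is read by some gate of $X'_j$, then the bundle meets $X'_j$. For $j<k$, define

$$X_j^i=\{v:[v,i]\cap X'_j\ne\emptyset\}.$$

Then $t_j\in X_j^\Theta\subseteq\dots\subseteq X_j^0$ and $s\notin X_j^0$. So each $X^i$ is a replication of $G_1$, and $X^i=X^{i-1}$ for all but at most $kN$ values of $i\ge1$.

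Suppose $X^i=X^{i-1}$ and $e=u\to v$ enters $j$ under $X^i$. Then $[u,i-1]$ misses $X'_j$, so $(e,i)\notin X'_j$. Some gate of $[v,i]$ in $X'_j$ reads $(e,i)$, so the net of $(e,i)$ enters $j$. Thus each such $i$ contributes at least $\mathrm{OPT}(G_1)$ pins, which proves the lower bound.

We finish with two changes that preserve the optimum. First, delete the gates that are unreachable from $[s,0]$. They can be replicated everywhere at no cost, and none of them lies in a component $j<k$ because $\Theta\ge N$. The fixed gates are now exactly those with no inputs.

Second, replace each gate with more than two inputs by a tree of two-input gates in component $k$, whose root drives the original net. Replicating whole trees reproduces any earlier pin count. Conversely, fix a tree, and remove it from every component that contains only part of it. Only the net of the root can newly enter such a component, and then some internal net of the tree entered that component before the removal. No internal net is cut afterward. By subadditivity of $f$, the pin count does not increase. Doing this for each tree gives a replication made of whole trees. □

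*Proof (of Theorem 6.1):* Multiply the weights of $G_0$ by their common denominator, and replace each net by the corresponding number of parallel nets. Since $k$ and $R$ are constants, this gives an unweighted terminal network $G_1$ of polynomial size. Apply Lemma 6.3 with $\Theta=kNR$.

By Lemma 6.2, an approximation ratio smaller than

$$\frac{(1-1/R)(1-\delta)(2r-k^3/R)}{r+H_r+1/R}$$

would distinguish (Y) from (N). This expression tends to $2r/(r+H_r)$ as $R\to\infty$. □

For $k=4$, $10$, and $100$, the hardness factors are $8/7$, about $1.37$, and about $1.83$. In general,

$$\frac{2r}{r+H_r}=2-\frac{2H_r}{r+H_r}=2-(4+o(1))\frac{\ln k}k .$$

Together with Theorem 4.1, this proves (1).

*Corollary 6.1:* Assume the UGC and $\mathcal P\ne\mathcal{NP}$. Then $\rho_k^*=2-\Theta((\log k)/k)$ as $k\to\infty$. In particular, for no fixed $\epsilon>0$ does the MPRP have a polynomial time $(2-\epsilon)$-approximation for all $k$.

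## VII. Conclusion

Minimizing input pins one component at a time, as Hwang and El Gamal proposed, ignores the sharing of output pins and can nearly double the pin count. We have shown that coordinating the components improves the worst-case ratio by an amount of order $(\log k)/k$. Assuming the UGC and $\mathcal P\ne\mathcal{NP}$, no polynomial time algorithm improves it by a larger order, even on combinational networks without size constraints.

The following problems remain open.

1) Determine the constant in $2-\rho_k^*=\Theta((\ln k)/k)$. Our bounds place it between 2 and 4.
2) Determine $\rho_k^*$ for the small values of $k$ that arise on circuit boards.
3) Decide whether a ratio bounded away from 2 is achievable for networks of bounded depth.
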